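# A Difference-of-Squares Proof of Entropy Stabilization by Proportional-Integral Control

Claude

*Autonomous unpublished manuscript*

## Abstract

EntroPIC (Yang et al., 2025) steers the entropy of a language model by reweighting positive and negative samples with a proportional-integral (PI) controller. Its main theorem says that the entropy error tends to zero on-policy under P or PI control. A companion theorem says that off-policy training needs the integral term. We prove both from one identity, obtained by multiplying two linear equations and summing. The proof uses no matrices, characteristic roots or stability criteria. It covers the entire stable range of gains, which strictly contains the range in the original on-policy proof, and it gives the total squared error exactly. We work in the same first-order, constant-coefficient model as the original proofs. A counterexample shows that the main theorem is false if read as an unconditional statement about exact gradient training.

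## 1 Introduction

Reinforcement learning with verifiable rewards tends to lower the entropy of a language model until it stops exploring. Yang et al. (2025) counter this with feedback. They multiply the losses of positive and negative samples by $1+\alpha$ and $1-\alpha$, and let a PI controller choose $\alpha$. Their Theorems 4.2 and 4.3 state the convergence guarantees for on-policy and off-policy training.

Their on-policy proof expands the softmax update coordinate by coordinate and treats P control separately. It then constructs a Lyapunov function for PI control and ends with a two-case argument by contradiction. Their off-policy proof needs a second expansion, a root-location test and a matrix Lyapunov equation.

Two observations replace these steps. First, the loss is affine in $\alpha$, so the error recurrence can be written down without expanding any gradient. Second, there is a scalar $y_k$ for which $y_k+y_{k+1}$ is a multiple of the error $e_k$. Summing $y_k^2-y_{k+1}^2$ then bounds $\sum e_k^2$, and so $e_k\to0$.

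The complete proof consists of equations (1) and (2) together with Appendices A.1 and A.2. The remaining material treats the high-probability variant and the necessity of the hypotheses.

## 2 Related Work

**Entropy Dynamics of Policy Gradients.** Cui et al. (2025) express the first-order entropy change as a covariance. S. Wang et al. (2026) and Zhang et al. (2026) give token-level formulas. The sign computation in Corollary 3 is the top-1 case of the sign law of Z. Wang et al. (2026), which we reprove. Our counterexample uses the known fact that reweighting binary outcomes only rescales the expected gradient of a prompt (Davis and Recht, 2025; Decugis et al., 2026).

**Stability of Discrete PI Control.** The stable range of gains is classical. The shortest earlier route we know forms the characteristic polynomial, locates its roots by the test of Jury (1964), and invokes the spectral criterion for linear recurrences. Belhadjoudja (2026, Propositions 1–3) gives a recent account, and the off-policy proof of Yang et al. is a variant. That route imports two stability results, whose usual elementary proofs distinguish real, complex and repeated roots. It also needs a separate argument for P control, where the polynomial has the root $1$. Our argument imports neither result and handles on-policy P and PI control together.

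Our technique is the standard energy method for difference equations, a form of quadratic Lyapunov argument (Kalman and Bertram, 1960). Evaluating sums of squared errors, and linking them to stability, is also classical (Jury, 1965; Åström, 1970). Our contribution is the choice of variable that reduces the calculation for this loop to one product.

## 3 Preliminary

**Reweighted Policy Gradient.** Let $\mathcal H(\theta)$ be the entropy of the policy $\pi_\theta$, at one state or averaged over states. Split the policy gradient loss as $L_{\rm pg}=L_++L_-$ according to the sign of the advantage $A$. On-policy,
$$L_\pm=-\mathbb E_{a\sim\pi}\big[\mathbb I(\pm A>0)\,A\log\pi_\theta(a|s)\big],$$
where the sampling distribution and $A$ are held fixed in differentiation. Off-policy, $L_\pm$ are the corresponding parts of the importance-weighted loss, clipped or not. EntroPIC takes gradient steps of size $\eta$ on
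$$(1+\alpha)L_++(1-\alpha)L_-=L_{\rm pg}+\alpha L_{\rm ctl},\qquad L_{\rm ctl}:=L_+-L_-.$$

**Proportional-Integral Control.** For $k\ge1$, let $e_k=\mathcal H(\theta^k)-\mathcal H_{\rm tar}$ and $I_k=e_1+\dots+e_k$, with $I_0=0$. Fix $K_p>0$ and $K_i\ge0$. Yang et al. use two versions of the controller, and we cover both:
$$\alpha_k=K_pe_k+K_iI_k\quad\text{(in their recurrences)},\qquad \alpha_k=K_pe_k+K_iI_{k-1}\quad\text{(in their main text)}.$$

## 4 Prove Convergence via a Difference of Squares

### 4.1 The Effect of the Control Coefficient on Entropy

The update is $\Delta\theta^k=-\eta(\nabla L_{\rm pg}+\alpha_k\nabla L_{\rm ctl})$. By linearity of the inner product,
$$\langle\nabla\mathcal H,\Delta\theta^k\rangle=D-C\alpha_k,\qquad D:=-\eta\langle\nabla\mathcal H,\nabla L_{\rm pg}\rangle,\quad C:=\eta\langle\nabla\mathcal H,\nabla L_{\rm ctl}\rangle.\tag{1}$$
Thus $D$ is the entropy drift without control, and $C$ measures the response to control.

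The theorem statements of Yang et al. leave the model implicit. Their Appendices A.2 and A.3 use the following, and so do we.

- **(M1)** The error evolves by its first-order change: $e_{k+1}-e_k=\langle\nabla\mathcal H,\Delta\theta^k\rangle$.
- **(M2)** The coefficients $C$ and $D$ do not depend on $k$, and $C>0$.
- **(M3)** On-policy, $D=0$, which is their stabilization condition. Off-policy, $D\ne0$, which is their bias term.

They write the response as $\eta A_{\rm pos}(S_{\rm pos}+hS_{\rm neg})$ and take it to be positive. We allow any positive constant, so their value is included and nothing about that expression is needed. Positivity cannot be derived in general, since the true coefficient can be negative (Proposition 5).

Put $q=CK_i$. Put $p=CK_p$ for the first controller and $p=C(K_p-K_i)$ for the second. In either case $C\alpha_k=pe_k+qI_k$, so
$$e_{k+1}=(1-p)e_k-qI_k+D.\tag{2}$$

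### 4.2 Convergence to the Target Entropy

As in the original proofs, the gains must be restricted. We require
$$p>0\qquad\text{and}\qquad m:=4-2p-q>0.\tag{G}$$
For the first controller, this says $C(2K_p+K_i)<4$. Since $C$ is proportional to $\eta$, it holds for every $K_p>0$ and $K_i\ge0$ once the learning rate is small. For the second controller, it says $K_i<K_p$ and $C(2K_p-K_i)<4$.

**Theorem 1 (on-policy; Theorem 4.2 of Yang et al.).** *Assume (M1), (M2), (G) and $D=0$. Under P control or PI control, $e_k\to0$ from every initial error.*

The proof is in Appendix A.1. The identity established there holds for every $D$, so it also settles the off-policy case.

**Theorem 2 (off-policy; Theorem 4.3 of Yang et al.).** *Assume (M1), (M2), (G) and $D\neq0$, and let the initial error be arbitrary. Under P control, $e_k\to D/(CK_p)\ne0$. Under PI control with $K_i>0$, $e_k\to0$.*

The proof is in Appendix A.2.

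### 4.3 Restricting Control to High-Probability Tokens

The practical form of EntroPIC keeps in $L_{\rm ctl}$ only the tokens with probability above a threshold $\tau$. The default is $\tau=0.95$. For this form, the sign of $C$ can be proved.

**Corollary 3.** *Theorems 1 and 2 hold for the thresholded loss under the same hypotheses. Suppose moreover that the policy is a tabular softmax with at least two actions, that $\mathcal H$ averages finitely many states with fixed positive weights, and that $\tau\ge1/2$. Then the coefficient $C$ in (1) is positive whenever some token enters $\nabla L_{\rm ctl}$ with nonzero weight.*

The proof is in Appendix A.3.

## 5 Sharpness of the Results

### 5.1 The Range of Gains

In our notation, the original on-policy proof assumes $0<p<1$ for P control. For PI control it assumes $(1-p)^2<1-q$, that is, $q<p(2-p)$. This forces $0<p<2$ and hence $q<2(2-p)$. Both ranges therefore lie in (G). The inclusion is strict, as $p=q=1$ shows.

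The original off-policy conditions are $p>0$ and $|2-p-q|<2-p$. These are exactly (G) with $q>0$. No larger range is possible.

**Proposition 4.** *Consider the recurrence (2).*

1. *If $q=0$ and $D=0$, then $e_k\to0$ for every $e_1$ if and only if (G) holds.*
2. *If $q>0$, then $e_k\to0$ for every $e_1$ and $D$ if and only if (G) holds. In that case*
$$\sum_{k\ge1}e_k^2=\frac{(2e_1-D)^2}{2pm}+\frac{D^2}{2pq}.$$

The proof is in Appendix A.4. The last term quantifies the need for integral action: it diverges as $q\to0$ exactly when there is drift.

### 5.2 The Need for the Model

Without modelling assumptions, the on-policy statement fails however small the learning rate is.

**Proposition 5.** *Take a tabular softmax policy at one state with $N\ge2$ actions. Give one action $a^*$ reward $r=1$ and the others reward $r=0$. Let $v=\pi(a^*)$ and $A=r-v$, and fix $0<\mathcal H_{\rm tar}<\log N$. There is $v_0<1$ such that, for all $\eta>0$, $K_p>0$ and $K_i\ge0$, exact on-policy training with the loss of Section 3, started from $v\ge v_0$, gives*
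$$e_k\to-\mathcal H_{\rm tar}.$$
*Along this trajectory, the coefficients in (1) satisfy $C<0$ and $D<0$.*

The proof is in Appendix A.5.

## 6 Conclusion

Both convergence theorems for EntroPIC follow from the linearity of the loss in $\alpha$ and one telescoping sum. The same sum gives the exact range of admissible gains and the total squared error.

**Limitations:** Like the original proofs, ours concerns the model (M1)–(M3). It does not address sampling noise, second-order terms or coefficients that change during training. The condition $D=0$ is a real restriction and does not follow from on-policy sampling. For the unthresholded loss at a single state with binary rewards, Appendix A.5 gives $C=(2v-1)D$, so the true coefficients cannot satisfy both $D=0$ and $C>0$ there. This is why we allow averages over states in (1). Proposition 5 does not concern the thresholded loss or the experiments of Yang et al.

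## A Proof

### A.1 Proof of Theorem 1

For any $D$, set
$$y_k=2e_k+qI_{k-1}-D.$$
By (2), $y_{k+1}=2(1-p)e_k-qI_k+D$. Since $I_k-I_{k-1}=e_k$,
$$y_k+y_{k+1}=m\,e_k,\qquad y_k-y_{k+1}=2p\,e_k+q(I_k+I_{k-1})-2D.$$
Multiply these two equations, use $e_k(I_k+I_{k-1})=I_k^2-I_{k-1}^2$, and sum over $k\le n$:
$$\boxed{\;y_1^2-y_{n+1}^2=m\Big(2p\sum_{k=1}^ne_k^2+qI_n^2-2DI_n\Big).\;}\tag{3}$$
Now let $D=0$. Since $p,m>0$ and $q\ge0$, we get $\sum_{k\le n}e_k^2\le y_1^2/(2pm)$ for every $n$. Hence $e_k\to0$. ∎

### A.2 Proof of Theorem 2

If $q>0$, then $qI_n^2-2DI_n\ge-D^2/q$. So (3) gives $2p\sum_{k\le n}e_k^2\le y_1^2/m+D^2/q$ for every $n$, and $e_k\to0$.

If $q=0$, then $e_k-D/p$ satisfies (2) with zero drift. By Appendix A.1, $e_k\to D/p=D/(CK_p)$. ∎

### A.3 Proof of Corollary 3

Thresholding changes only $L_{\rm ctl}$. Equation (1) and the proofs above therefore apply unchanged.

For the sign of $C$, fix a state with probabilities $\pi_b$, logits $\theta_b$ and entropy $H$. Put $u_b=\pi_b(\log\pi_b+H)$. Differentiating the softmax gives
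$$\frac{\partial\log\pi_a}{\partial\theta_b}=\mathbb I(a=b)-\pi_b,\qquad\frac{\partial H}{\partial\theta_b}=-u_b.$$
Suppose $\pi_a>1/2$. Then $\log\pi_a+H=\sum_b\pi_b\log(\pi_a/\pi_b)>0$. So $u_b<\pi_b(\log\pi_a+H)<u_a$ for every $b\ne a$, and
$$\langle\nabla H,-\nabla\log\pi_a\rangle=u_a-\sum_b\pi_bu_b>0.\tag{4}$$
Both on-policy and off-policy, $\nabla L_{\rm ctl}$ is a nonnegative combination of vectors $-\nabla\log\pi(a|s)$ with $\pi(a|s)>\tau\ge1/2$. Distinct states have disjoint parameters. By (4), every term with nonzero weight contributes positively to $C$. ∎

### A.4 Proof of Proposition 4

If $q=D=0$, then $e_k=(1-p)^{k-1}e_1$, and (G) says $|1-p|<1$. This proves the first part.

Let $q>0$. Appendices A.1 and A.2 show that (G) is sufficient. Identity (3) was derived without (G). Whenever $e_k\to0$, equation (2) gives $qI_k\to D$, and so $y_k\to0$. Passing to the limit in (3),
$$\lim_{n\to\infty}2pm\sum_{k=1}^ne_k^2=(2e_1-D)^2+\frac{mD^2}{q}.$$
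Under (G), this is the stated formula.

Conversely, suppose $e_k\to0$ for every $(e_1,D)$. The choice $(1,0)$ gives $pm>0$. The choice $(1,2)$, after division by $m$, gives $p>0$. Hence (G) holds. ∎

### A.5 Proof of Proposition 5

For binary rewards, $|A|=(1-2v)A+2v(1-v)$. Since $\mathbb E_{a\sim\pi}\nabla\log\pi(a)=0$, it follows that $\nabla L_{\rm ctl}=(1-2v)\nabla L_{\rm pg}$. Thus $C=(2v-1)D$, and the exact logit update is
$$\Delta\theta_b^k=\eta\,\big(1+\alpha_k(1-2v_k)\big)\,\pi_b\,(r_b-v_k).$$

By continuity, choose $v_0\in(1/2,1)$ so that every policy with $v\ge v_0$ has entropy below $\mathcal H_{\rm tar}$. Suppose $v_1,\dots,v_k\ge v_0$. Then $e_1,\dots,e_k<0$, so either controller gives $\alpha_k<0$, and $1+\alpha_k(1-2v_k)\ge1$. The logit of $a^*$ therefore rises by at least $\eta v_k(1-v_k)$, while all the other logits fall. Hence
$$\log\frac{v_{k+1}}{1-v_{k+1}}\ge\log\frac{v_k}{1-v_k}+\eta v_k(1-v_k).$$
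By induction this holds for every $k$, and $v_k$ increases. If its limit were below $1$, the increments would be bounded away from zero and the log-odds would diverge, a contradiction. So $v_k\to1$, the entropy tends to $0$, and $e_k\to-\mathcal H_{\rm tar}$.

Finally, $\nabla L_{\rm pg}=-v\nabla\log\pi(a^*)$ and $v>1/2$. So (4) gives $D<0$, and then $C=(2v-1)D<0$. ∎
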